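\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bF}{\boldsymbol{\mathcal{F}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}
\begin{center}
{\large\bf The complexity of optimal dividends with reinsurance\\ in many correlated lines of business}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
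\end{center}

\begin{abstract}
We study a compound Poisson insurer with $n$ lines of business under thinning dependence, which controls its dividends and a separate reinsurance contract for each line. The existing numerical method for this problem takes time exponential in $n$. We show that the exponential cost can be confined to the number $r$ of risk factors, defined as the number of significant singular values of a normalized matrix of expected losses. For a fixed accuracy and a bounded rate of simultaneous claims, a nearly optimal band strategy is found in $2^{O(r)}$ times polynomially many operations. This holds for all claim distributions with finite means, and for proportional, excess-of-loss, limited excess-of-loss or unrestricted contracts. Without a bound on $r$, it is NP-hard to secure any fixed fraction of the benefit of reinsurance, even with identically distributed exponential claims. Under the Gap Exponential Time Hypothesis, the factor $2^{O(r)}$ cannot be improved to $2^{o(r)}$. Finally, unless P${}={}$NP, a single common source of claims already rules out a cost polynomial in the inverse accuracy.
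\end{abstract}

\section{Introduction}
Consider an insurance company that writes $n$ lines of business, pays dividends $\{D_t\}_{t\ge0}$, and holds at each time a vector $\bR_t$ of reinsurance contracts, one for each line. Let $V(x)$ be the largest expected discounted dividend that it can pay until ruin from the capital $x$. The company needs to find a strategy that comes close to $V(x)$. Since one event can cause claims in several lines, the contracts interact, and it is not clear that this can be done when $n$ is large. We first recall the work that leads to this question.

\noindent\underline{Optimal dividends with reinsurance}:
The dividend criterion is due to De Finetti (1957), and Gerber (1969) proved that band strategies are optimal in the compound Poisson model. Azcue and Muler (2005, 2014) added dynamic reinsurance for one line and characterized $V$ through the Hamilton--Jacobi--Bellman (HJB) equation. In this model $V$ need not be concave, and it jumps to zero at ruin.

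\noindent\underline{Reinsurance under thinning dependence}:
In the model of Yuen and Wang (2002) and Wang and Yuen (2005), events come from $m$ sources and hit each line with a given probability. Dividends and reinsurance for dependent lines have been treated explicitly in diffusion models; see Chen, Yuen and Wang (2020) and, for a recent contribution, Boonen, Dela Vega and Garces (2026). Our starting point is Masoumifard and Zokaei (2020), who keep the jumps and allow any $n$. They characterize $V$, obtain an optimal band strategy and give a finite difference method. Their examples, with two and three lines, show that a vector of contracts improves on a single common contract. Each step of their method optimizes a nonconcave sum of $2^n-1$ terms over all vectors of contracts. The need for methods that handle many risks is also stressed by Guerra and de Moura (2020), who study one period and a concave utility.

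\noindent\underline{Computational complexity}:
Halman and Nannicini (2018) approximate dynamic programs with a scalar state and multidimensional actions, but they need convexity. Li and Deshpande (2011) and Li and Yuan (2013) approximate static problems with a nonconcave utility of a sum of independent variables, by Fourier and by Poisson approximation respectively. Their methods extend to a fixed number of sums. Constraint satisfaction problems with few large eigenvalues are treated by Kolla (2011), Barak, Raghavendra and Steurer (2011), and Arora, Barak and Steurer (2015). On the negative side, Papadimitriou and Tsitsiklis (1986) prove hardness for decentralized control, and Pal et al.\ (2021) for a cyber reinsurance problem with asymmetric information. We know of no earlier complexity result for the dividend and reinsurance problem with several lines.

In this paper we give an algorithm whose cost is polynomial in the numbers of lines and sources and, at fixed accuracy, exponential only in the number of risk factors. We then prove lower bounds showing that this dependence is of the right order. The algorithm borrows the Fourier and Poisson approximations just mentioned, and the enumeration of a leading eigenspace from Kolla and from Arora, Barak and Steurer. The new difficulty is that there are arbitrarily many overlapping random sums, inside a singular control problem whose payoff is discontinuous at ruin. For the lower bounds, the difficulty is that the value function cannot be prescribed. We construct portfolios for which it can be identified up to a small error.

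\section{Model and problem formation}
There are $n$ lines and $m$ sources. The events of source $k$ form a Poisson process with intensity $\beta_k>0$, and $\beta=\sum_k\beta_k$. Such an event hits line $j$ with probability $p_{kj}$. A line that is hit suffers a claim distributed as $U_j\ge0$, with mean $\mu_j\in(0,\infty)$. All arrivals, hits and claims are independent, and no row or column of $(p_{kj})$ vanishes. With $I_{kj}$ the indicator of a hit, the loss from one event and the premium rate are
\[
Y_k=\sum_{j=1}^n I_{kj}U_j,\qquad p=(1+\eta)\sum_{k=1}^m\beta_kEY_k,\qquad \eta>0 .
\]
A source is \emph{private} if it can hit only one line, and \emph{shared} otherwise. The set of shared sources is $S$. A \emph{clash} is an event that hits at least two lines. We write
\[
C_k=1\Big\{\sum_jI_{kj}\ge2\Big\},\qquad \beta_c=\sum_k\beta_kEC_k,
\]
so that $\beta_c$ is the rate of clashes.

\subsection{Control strategy}
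A contract is a Borel function $R$ with $0\le R(y)\le y$, giving the retained part of a claim $y$. Line $j$ has a family $\cF_j$ of contracts that contains the identity. We put $\bF=\cF_1\times\dots\times\cF_n$ and write $\id$ for the vector without reinsurance. The four \emph{standard families} are:
\begin{itemize}
\item[(1)] proportional contracts, $R(y)=by$ with $0\le b\le1$;
\item[(2)] excess-of-loss contracts, $R(y)=\min(y,b)$ with $0\le b\le\infty$;
\item[(3)] limited excess-of-loss contracts, $R(y)=\min(y,b)+(y-b')^+$ with $0\le b\le b'\le\infty$;
\item[(4)] all contracts.
\end{itemize}
The reinsurer's loading is $\eta_1\ge\eta$. Under $\bR=(R_1,\dots,R_n)$, the retained loss and the net premium rate are
\[
Z_k=Z_k^{\bR}=\sum_jI_{kj}R_j(U_j),\qquad p_{\bR}=p-(1+\eta_1)\sum_k\beta_kE(Y_k-Z_k).
\]
A strategy $\pi$ consists of a predictable process $\bR_t\in\bF$ and an adapted, nondecreasing, left-continuous process $D_t$ with $D_0=0$, whose jumps do not exceed the current surplus. The surplus $X_t$ is $x+\int_0^tp_{\bR_s}ds-D_t$ minus the losses retained up to time $t$. Ruin occurs at $\tau=\inf\{t:X_t<0\}$.

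\subsection{Problem formation}
For a discount rate $\delta>0$, let
\[
V^\pi(x)=E_x\int_0^{\tau}e^{-\delta t}dD_t,\qquad V(x)=\sup_\pi V^\pi(x),\qquad \rho=1+\beta/\delta .
\]
Paying out the premium until the first event, and ignoring all claims, give respectively the two bounds
\begin{equation}\label{trivial}
\frac{p}{\delta\rho}\le V(x)\le x+\frac p\delta .
\end{equation}
For $\cG\subset\bF$ we write $V_\cG$ for the optimal value when $\bR_t$ must stay in $\cG$. In particular, $V_0=V_{\{\id\}}$ is the optimal value without reinsurance. For a function $W$ that vanishes on $(-\infty,0)$ and has right derivative $W'$, put
\[
\cL_{\bR}(W)(x)=p_{\bR}W'(x)-(\delta+\beta)W(x)+\sum_k\beta_kEW(x-Z_k^{\bR}).
\]
The HJB equation is $\max\{1-V',\sup_{\bR}\cL_{\bR}(V)\}=0$.

\subsection{Dividend band strategy with reinsurance}
Take points $0=x_1\le x_1'<x_2\le x_2'<\dots<x_l\le x_l'$. Let $\mathcal A=\{x_1',\dots,x_l'\}$ and $\mathcal C=\bigcup_i[x_i,x_i')$, and let $\mathcal B$ be the rest of $[0,\infty)$. A \emph{band strategy} pays nothing in $\mathcal C$ and pays the net premium in $\mathcal A$. From $x\in\mathcal B$ it pays a lump sum down to the largest point $x'\in\mathcal A$ below $x$. Its vector of contracts is a right-continuous step function of $X_{t-}$ with positive net premium. We use the following standard verification result.

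\begin{lemma}\label{verif}
Let $W\ge0$ vanish on $(-\infty,0)$.
\begin{itemize}
\item[(a)] If $W$ is $C^1$ on $[0,\infty)$, and there $W'\ge1$ and $\cL_{\bR}(W)\le0$ for all $\bR\in\cG$, then $V_\cG\le W$.
\item[(b)] Let $\pi$ be a band strategy. If $W$ is continuous and piecewise linear on each $[x_i,x_i']$, and $W(x)=W(x')+x-x'$ on $\mathcal B$, then
\[
V^\pi(x)=W(x)+E_x\int_0^\tau e^{-\delta t}\cL_{\bR_t}(W)(X_t)\,dt .
\]
\end{itemize}
\end{lemma}

\subsection{Risk factors and the cost of computation}
Let $q_{kj}=\beta_kp_{kj}\mu_j$ be the expected loss per unit of time that source $k$ causes in line $j$. Denote the row and column sums by $q_{k\cdot}$ and $q_{\cdot j}$.

\begin{defn}\label{factors}
In each row $k$ of the matrix $\big(q_{kj}/\sqrt{q_{k\cdot}q_{\cdot j}}\big)$, replace one largest entry by zero, and let $j(k)$ be its column. Call the resulting matrix $Q$. For $0<\theta<1$, the number of risk factors $r(\theta)$ is the number of eigenvalues of $Q^{\top}Q$ that exceed $\theta$.
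\end{defn}

One entry is removed because a source creates no dependence by hitting one line. For independent lines, $Q=0$.

We shall reduce the problem with $n$ lines to static problems with one line. Let $\psi$ be the sum of a piecewise linear function and a trigonometric polynomial, with Lipschitz constant $L$. A \emph{one-line computation} either evaluates $E\psi(R(U_j))$ for a given $R$, or finds an $R\in\cF_j$ that maximizes it up to a tolerance $\chi L\mu_j$.

For the standard families this maximization is elementary. In (1), try the values of $b$ that are multiples of $\chi$. In (2) and (3), try the values of $b$ and $b'$ at which $E\min(U_j,\cdot)$ is a multiple of $\chi\mu_j/2$. In (4), let $R(y)$ be the smallest maximizer of $\psi$ on $[0,y]$.

An \emph{operation} is a real arithmetic operation, an evaluation of an elementary function, or a one-line computation. We also use one spectral decomposition of $Q^\top Q$. As usual in numerical analysis, the upper bound counts operations and does not track bit lengths. The lower bounds refer to Turing machines with rational input. There, output contracts must be written so that their means can be approximated efficiently.

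\section{Main results}
We begin with simple bounds on the number of risk factors. All proofs are in Appendix A.

\begin{lemma}\label{rank}
The operator norm of $Q$ is at most $1$. Moreover,
\[
r(\theta)\le\min(|S|,n),\qquad \theta\, r(\theta)\le\sum_{k,j}Q_{kj}^2\le\operatorname{rank}\,(p_{kj})_{k\in S,\,j\le n}.
\]
\end{lemma}

We measure the error of a strategy by the extra capital it needs to match the optimum, as a fraction $\eps$ of the present value $p/\delta$ of the premium income.

\begin{theorem}\label{upper}
There are absolute constants $c_1,c_2$ and a deterministic algorithm with the following property. Given any portfolio and $\eps\in(0,1)$, put $\Xi=2(1+\beta_c/\delta)/\eps$ and $r=r(\Xi^{-c_1})$. After at most
\begin{equation}\label{cost}
\exp\{\Xi^{c_2}(1+r)\}\,\big(nm\rho(1+\eta_1)\big)^{c_2}
\end{equation}
operations, the algorithm returns a band strategy $\pi$ and a piecewise linear function $v$, with slopes in $[1,3\rho]$, such that
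\begin{equation}\label{sandwich}
v(x)\le V^\pi(x)\le V(x)\le v(x+\eps p/\delta)\qquad\text{for all }x\ge0 .
\end{equation}
In particular, $V^\pi(x+\eps p/\delta)\ge V(x)$ and $V^\pi(x)\ge v(x)\ge(1-3\rho^2\eps)V(x)$. In each one-line computation, the number of terms of $\psi$ and $1/\chi$ are polynomial in $n,\rho,\eta_1$ and $\Xi$.
\end{theorem}

Apart from $r$, the exponent in (\ref{cost}) involves only the accuracy and $\beta_c/\delta$. Claims that affect a single line may be very frequent, and the claim distributions may have atoms or infinite variance.

\begin{cor}\label{poly}
For fixed $\eps$ and bounded $\beta_c/\delta$, the cost is polynomial in $n,m,\rho,\eta_1$ whenever the number of shared sources, or merely the rank of $(p_{kj})_{k\in S,\,j\le n}$, is $O(\log n)$.
\end{cor}

The next theorem shows that some restriction on the dependence is necessary. The Gap Exponential Time Hypothesis (Gap-ETH; Dinur 2016, Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses. It asserts that, for some $c>0$, no algorithm running in time $2^{c\nu}$ distinguishes satisfiable formulas from those in which every assignment violates a fraction $c$ of the clauses.

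\begin{theorem}\label{hard}
Fix one of the standard families. For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Consider the portfolios in which all claims have the same exponential distribution, $p_{kj}\in\{0,1\}$, each source hits at most $C$ lines, $m\le Cn$, $\rho\le C$ and $\eta=\eta_1\le C$. Given such a portfolio and a capital $x$, each of the following tasks is NP-hard:
\begin{itemize}
\item[(a)] to compute $V(x)$ with relative error $1/C$;
\item[(b)] to find a finite set $\cG$ of contract vectors with
\[
V_\cG(x)-V_0(x)\ge\gamma\,\big(V(x)-V_0(x)\big).
\]
\end{itemize}
Under Gap-ETH, neither task can be done in time $2^{o(n)}$.
\end{theorem}

Thus, unless P${}={}$NP, no efficient method always secures even one percent of the benefit of reinsurance. The same holds for the benefit of a vector of contracts over the best common contract, because replacing $V_0$ by a larger benchmark only strengthens the requirement in (b).

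Theorem \ref{upper} with $\eps=1/(3C^3)$ solves (a) in $2^{O(r)}n^{O(1)}$ operations. Here $r\le n$ and $|S|\le Cn$. Under Gap-ETH, therefore, neither $2^{o(r)}n^{O(1)}$ nor $2^{o(|S|)}n^{O(1)}$ is possible. The dependence on the accuracy cannot be made polynomial either.

\begin{theorem}\label{single}
Fix one of the standard families. Unless {\rm P${}={}$NP}, no algorithm computes $V(x)$ with relative error $\eps$ in time polynomial in the input length, $\rho$, $\eta_1$ and $1/\eps$. This holds even for portfolios with one shared source, $\beta_c\le\delta$, and claims that take finitely many values.
\end{theorem}

\section{Numerical method}
We now describe the algorithm of Theorem \ref{upper}. Choose the units of time and money so that $\delta=p=1$. Then
\begin{equation}\label{units}
\rho=1+\beta,\qquad p_{\bR}\le1,\qquad \sum_{k,j}q_{kj}\le1 .
\end{equation}
Fix an integer $M\ge1$, the step $h=1/M$, and numbers $a\ge0$ and $\zeta\in(0,1]$. Values $u_0,\dots,u_M$ define a continuous function $u$ as follows: $u(ih)=u_i$, $u$ is linear between multiples of $h$, it vanishes on $(-\infty,-h]$, and it has slope $1$ on $[1,\infty)$. We also write $u_i=u(ih)$ for $i>M$. With $\xi$ an independent uniform variable on $[0,1]$, put
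\begin{equation}\label{scheme}
\cL^h_{\bR}(u)(i)=p_{\bR}\frac{u_{i+1}-u_i}{h}-\rho u_i+\sum_k\beta_kE\,u\big((i-1)h-Z_k^{\bR}-a\xi C_k\big).
\end{equation}
This is a monotone scheme of the usual kind (Kushner and Dupuis 2001), except that each clash carries a small extra loss $a\xi$. The extra loss smooths the interaction between the lines on a scale that does not depend on $h$.

\begin{defn}
Let $\id\in\cG\subset\bF$. A $\zeta$-solution for $\cG$ consists of a function $u$, a set $I\subset\{0,\dots,M\}$ containing $0$, and vectors $\bR^i\in\cG$ for $i\in I$, such that:
\begin{itemize}
\item[(S1)] $u_0\ge0$, and $u_i\ge u_{i-1}+h$ for $1\le i\le M$, with equality if $i\notin I$;
\item[(S2)] $p_{\bR^i}>0$ and $\cL^h_{\bR^i}(u)(i)\ge0$ for $i\in I$;
\item[(S3)] $\cL^h_{\bR}(u)(i)\le\zeta$ for $0\le i\le M$ and all $\bR\in\cG$.
\end{itemize}
\end{defn}

A $\zeta$-solution defines a band strategy $\pi$. Each maximal run $\{i,\dots,i'\}$ of consecutive integers in $I$ contributes $[ih,i'h)$ to $\mathcal C$ and $i'h$ to $\mathcal A$. The vector used at $x\in\mathcal A\cup\mathcal C$ is $\bR^{\lfloor x/h\rfloor}$.

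\begin{lemma}\label{bounds}
Conditions (S1) and (S2) imply $y\le u(y)\le y+1$ for $y\ge0$. For a $\zeta$-solution, and for all $x\ge0$ and $b>0$:
\begin{itemize}
\item[(a)] $1\le u'(x)\le3\rho$;
\item[(b)] $V^\pi(x)\ge u(x)-6\rho^2h$;
\item[(c)] $V_\cG(x)\le u(x+a+b+2h)+\zeta+\min(3\rho,1+1/b)\,(\beta_ca+2\beta h)$.
\end{itemize}
\end{lemma}

A \emph{test} at $i$ returns a vector $\bR\in\cG$ that maximizes $\cL^h_{\bR}(u)(i)$ up to $\zeta/4$, together with an estimate of $\cL^h_{\bR}(u)(i)$ whose error is at most $\zeta/4$. Start from $u_i=ih$, $I=\{0\}$ and $\bR^0=\id$, and repeat the following round.
\begin{itemize}
\item[1.] Run a test at each $i=0,\dots,M$. If every estimate is below $\zeta/2$, stop.
\item[2.] Otherwise take an $i$ whose estimate is at least $\zeta/2$. Increase $u_i$ by $\zeta/(4(M+\rho))$, put $i$ in $I$, and store the returned vector as $\bR^i$.
\item[3.] For $l=i+1,\dots,M$ in turn: if $u_l<u_{l-1}+h$, set $u_l=u_{l-1}+h$ and remove $l$ from $I$.
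\end{itemize}

\begin{lemma}\label{iteration}
Conditions (S1) and (S2) hold after every round. The procedure stops at a $\zeta$-solution after at most $1+4(M+1)(M+\rho)/\zeta$ rounds.
\end{lemma}

The difficulty of having many lines lies entirely in the test. For Theorem \ref{upper} we take
\begin{equation}\label{param}
\zeta=\frac\eps8,\qquad a=\frac{\eps^2}{72(1+\beta_c)},\qquad M=\Big\lceil\frac{24\rho^2}{\eps}\Big\rceil .
\end{equation}

\begin{prop}\label{test}
With the parameters (\ref{param}), and under (S1) and (S2), a test for $\cG=\bF$ can be carried out within a bound of the form (\ref{cost}).
\end{prop}

The test works as follows. At most $r/\theta$ lines, where $\theta=\Xi^{-c_1}$, have a large column in $Q$, and we enumerate their contracts. The joint effect of the other lines on all the sources is described by a matrix that lies close to a space of dimension proportional to $r$. We enumerate a net of this space. For each point of the net we improve the contracts one line at a time, with a quadratic penalty for leaving that point. One of these local searches ends near the global maximum.

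\begin{example}
\rm In the model of Yuen and Wang (2002), $m=n$ and $p_{kk}=1$. Since $q_{k\cdot}\ge q_{kk}$ and $q_{\cdot j}\ge q_{jj}$, Lemma \ref{rank} gives
\[
\theta\,r(\theta)\le\sum_{k\ne j}p_{kj}^2\,\frac{\beta_k\mu_j}{\beta_j\mu_k}.
\]
Suppose that the intensities are comparable, the mean claims are comparable, and $p_{kj}=O(1/n)$ for $j\ne k$. Then $r(\theta)$ is bounded in $n$. This is so even though all $n$ sources may be shared and all $2^n-1$ patterns of claims may occur.
\end{example}

\begin{example}
\rm (Common shock model) Give each line a private source, and add $s$ types of catastrophe with arbitrary hitting probabilities. Then $r(\theta)\le s$, and $\beta_c$ is at most the total intensity of the catastrophes. The common shock example of Masoumifard and Zokaei (2020) has $n=2$ and $s=1$. In the portfolios of Theorem \ref{hard}, the number of common shocks is proportional to $n$.
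\end{example}

\section{Conclusion}
A large number of lines is not in itself an obstacle to optimizing dividends and reinsurance in the compound Poisson model. At fixed accuracy and clash rate, the problem can be solved with a cost that is exponential only in the number of risk factors, and under Gap-ETH this is the right order. The diffusion approximation hides the difficulty. There the drift is affine and the variance is convex in $\bR$, so for a concave value function and convex families the choice of contracts is a concave problem.

The results have limitations. The constants in (\ref{cost}) are large, and we do not claim that the algorithm is fast in practice. The lower bounds concern the worst case, and a particular portfolio with many risk factors may still be easy. They also use large safety loadings. We do not know whether they hold for small loadings.

\appendix
\section*{Appendix A}
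\setcounter{section}{1}
\setcounter{lemma}{0}

\pf{Proof of Lemma \ref{verif}}
The surplus has finite variation and $X_t\le x+pt$. The change of variables formula and compensation of the claims give
\[
E\,e^{-\delta(t\wedge\tau)}W(X_{t\wedge\tau})+E\int_0^{t\wedge\tau}e^{-\delta s}dD_s\le W(x)+E\int_0^{t\wedge\tau}e^{-\delta s}\cL_{\bR_s}(W)(X_s)\,ds,
\]
because a dividend lowers $W$ by at least the amount paid. This proves (a). In (b), a dividend lowers $W$ by exactly that amount, so equality holds. Moreover, the surplus is bounded above and $W(X_\tau)=0$. Let $t\to\infty$. $\square$

\pf{Proof of Lemma \ref{rank}}
Let $Q^0=(q_{kj}/\sqrt{q_{k\cdot}q_{\cdot j}})$. For unit vectors $x,y$, the Cauchy--Schwarz inequality gives
\[
\sum_{k,j}Q^0_{kj}|x_k||y_j|\le\Big(\sum_{k,j}\frac{q_{kj}}{q_{k\cdot}}|x_k|^2\Big)^{1/2}\Big(\sum_{k,j}\frac{q_{kj}}{q_{\cdot j}}|y_j|^2\Big)^{1/2}=1 .
\]
Hence $Q$ and $Q^0$ have norm at most $1$. The rows of $Q$ outside $S$ vanish, so $r(\theta)\le\min(|S|,n)$. The sum $\sum Q_{kj}^2$ is the trace of $Q^\top Q$, which is at least $\theta r(\theta)$. It is at most the corresponding sum for the rows of $Q^0$ in $S$. These rows form a matrix of norm at most $1$, with the same rank as $(p_{kj})_{k\in S,\,j\le n}$. $\square$

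\pf{Proof of Lemma \ref{bounds}}
By (S1), $u$ is nonnegative and nondecreasing. Therefore
\begin{equation}\label{easy}
\cL^h_{\bR}(u)(i)\le p_{\bR}\,u'(ih)-u_i .
\end{equation}
The sequence $u_i-ih$ is nonnegative, nondecreasing, and constant from $i^*=\max I$ onward. At $i^*$, (S2) and (\ref{easy}) give $u_{i^*}\le1$. So $y\le u(y)\le y+1$ for $y\ge0$.

(a) Condition (S3) for $\id$ gives $u'(ih)\le\rho u_i+\zeta\le3\rho$ for $i\le M$.

(b) Let $W=u$ on $\mathcal A\cup\mathcal C$, and extend $W$ as in Lemma \ref{verif}(b). By the equality in (S1), $W'=u'$ on $\mathcal A\cup\mathcal C$, and $W(y)\ge u_{\lfloor y/h\rfloor}$ for $y\ge0$. In particular, $W(y)\ge u(y-h)$ for all real $y$. For $x\in\mathcal A\cup\mathcal C$ and $i=\lfloor x/h\rfloor$, it follows that
\[
\cL_{\bR^i}(W)(x)\ge\cL^h_{\bR^i}(u)(i)-\rho(u(x)-u_i)\ge-3\rho^2h .
\]
Lemma \ref{verif}(b) now gives $V^\pi\ge W-3\rho^2h\ge u-3\rho h-3\rho^2h$.

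(c) We shift and average the discrete supersolution, in the spirit of Krylov (2000). By (\ref{easy}), (S3) also holds for $i>M$. Applying it at $i=\lfloor y/h\rfloor$ and using monotonicity, we obtain
\[
p_{\bR}u'(y)-\rho u(y)+\sum_k\beta_kEu(y-2h-Z_k-aC_k)\le\zeta\qquad(y\ge0,\ \bR\in\cG).
\]
The $C^1$ function $\bar u(y)=b^{-1}\int_0^bu(y+t)\,dt$ satisfies the same inequality. On $[0,\infty)$ we have $1\le\bar u'\le L:=\min(3\rho,1+1/b)$. Put
\[
K=\zeta+L(\beta_ca+2\beta h),\qquad W(x)=\bar u(x+a+2h)+K\quad(x\ge0),
\]
and $W=0$ on $(-\infty,0)$. Then
\[
W(x-Z_k)\le\bar u(x+a-Z_k-aC_k)+L(aC_k+2h)+K .
\]
Indeed, if $Z_k\le x$ this is the Lipschitz bound, and otherwise the left side is zero. Taking $y=x+a+2h$ gives $\cL_{\bR}(W)(x)\le\zeta+L(\beta_ca+2\beta h)-K=0$. Apply Lemma \ref{verif}(a). $\square$

\pf{Proof of Lemma \ref{iteration}}
Conditions (S1) and (S2) hold at the start. In step 2, the returned vector has $\cL^h_{\bR}(u)(i)\ge\zeta/4$, so $p_{\bR}>0$ by (\ref{easy}). The increase of $u_i$ lowers $\cL^h_{\bR}(u)(i)$ by at most $\zeta/4$. For a positive net premium, the expression (\ref{scheme}) at any index is nondecreasing in the values $u_l$ at all other indices $l\le M$. Each index raised in step 3 leaves $I$. Thus (S2) is preserved, and step 3 restores (S1).

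By Lemma \ref{bounds}, $\sum_{i\le M}(u_i-ih)\le M+1$. This sum grows by at least $\zeta/(4(M+\rho))$ in each complete round, which bounds the number of rounds. At the stop, $\sup_{\bR}\cL^h_{\bR}(u)(i)\le\zeta/2+\zeta/4+\zeta/4$ for every $i\le M$. $\square$

\pf{Proof of Proposition \ref{test}}
Vectors and matrices carry the Euclidean norm of their entries. We use the following nets. For $0<\chi\le1$, the points of $(\chi/\sqrt d)\mathbb Z^d$ with norm at most $2$ form a $\chi$-net of the unit ball of $\mathbb R^d$. By a volume comparison there are at most $(13/\chi)^d$ of them, and they can be listed coordinate by coordinate.

\emph{Step 1: Fourier approximation.} For $z\ge0$ let $g_0(z)=u((i-1)h-z)$ and $g(z)=Eg_0(z+a\xi)$. Both functions take values in $[0,2]$ and vanish for $z\ge1$. Their Lipschitz constants are at most $2M$ and $2/a$, respectively. The last term of (\ref{scheme}) equals
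\[
\sum_k\beta_kE\big[(1-C_k)g_0(Z_k)+C_kg(Z_k)\big].
\]
Let $T=64/\zeta$, and let $\tilde g$ be the even $2T$-periodic function that equals $g$ on $[0,T]$. Its Fej\'er mean
\[
\hat g(z)=\sum_{l=0}^Na_l\cos(t_lz),\qquad t_l=\pi l/T,
\]
satisfies $|a_l|\le4$ and $\sup|\hat g-\tilde g|=O(T/(a\sqrt N))$. The coefficients are explicit, since $g$ is piecewise quadratic. Choose $N\ge1$, bounded by an absolute power of $\Xi$, so that $\beta_c\sup|\hat g-\tilde g|\le\zeta/32$.

Let $J(\bR)$ be the expression (\ref{scheme}) with $g$ replaced by $\hat g$. Markov's inequality and (\ref{units}) give $\sum_k\beta_kP(Z_k>T)\le1/T$. Hence
\begin{equation}\label{fourier}
|J(\bR)-\cL^h_{\bR}(u)(i)|\le2/T+\zeta/32=\zeta/16\qquad\text{for all }\bR .
\end{equation}
Write $(1-C_k)g_0+C_k\hat g=(1-C_k)(g_0-\hat g)+\hat g$. An event with $C_k=0$ involves at most one contract. By independence,
\begin{equation}\label{J}
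J(\bR)=J_0+\sum_jJ_j(R_j)+\re\sum_k\sum_{l=1}^N\beta_ka_l\prod_j(1-p_{kj}\mu_jf_{jl}),
\end{equation}
where $J_0$ is an explicit constant, $f_{jl}=(1-Ee^{\mathrm it_lR_j(U_j)})/\mu_j$, and
\[
J_j(R_j)=(1+\eta_1)u'(ih)\frac{q_{\cdot j}}{\mu_j}ER_j(U_j)+\sum_k\beta_kp_{kj}\prod_{j'\ne j}(1-p_{kj'})\;E(g_0-\hat g)(R_j(U_j)).
\]
Note that $|f_{jl}|\le t_l$ and $\re f_{jl}\ge0$. Put
\[
\alpha=4\sqrt N,\qquad\Gamma=\Big(\sum_{l=1}^Nt_l^2\Big)^{1/2},\qquad\theta=\Xi^{-c_1},\qquad\omega=\alpha\Gamma\sqrt\theta .
\]
Then $\|(a_l)_{l\ge1}\|\le\alpha$ and $\|(f_{jl})_l\|\le\Gamma$. Choose the absolute constant $c_1$ so that $23\omega\le\zeta/8$. By (\ref{fourier}), it suffices to maximize $J$ up to $23\omega$ and to return $J(\bR)$ as the estimate.

\emph{Step 2: finite menus.} Fix all contracts except $R_j$. Up to a constant, (\ref{J}) is then
\begin{equation}\label{oneline}
J_j(R_j)+\alpha q_{\cdot j}\re\sum_lw_lf_{jl}
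\end{equation}
for some $w$ in the unit ball of $\mathbb C^N$. For each $w$ in a $\sqrt\theta$-net of this ball, maximize (\ref{oneline}) up to $\omega/n$ by a one-line computation. The resulting contracts form the \emph{menu} of line $j$.

In any vector, $R_j$ can be replaced by a member of its menu with a loss in $J$ of at most $2\omega q_{\cdot j}+\omega/n$. Do this for each line in turn. By (\ref{units}), the best vector $\bR^*$ from the menus satisfies
\begin{equation}\label{menu}
J(\bR^*)\ge\sup_{\bF}J-3\omega .
\end{equation}
From now on all contracts come from the menus.

\emph{Step 3: heavy and light lines.} Let $d_j=\sum_kQ_{kj}^2$. Call line $j$ \emph{heavy} if $d_j>2\theta$, and \emph{light} otherwise. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $Q^\top Q$ with eigenvalue above $\theta$. By Lemma \ref{rank}, $d_j\le\theta+\Pi_{jj}$. Since $\Pi$ has trace $r$, at most $r/\theta$ lines are heavy.

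Let $F(\bR)$ be the $n\times N$ matrix with entries $\sqrt{q_{\cdot j}}f_{jl}$ in the light rows and zeros in the heavy rows. Then $\|F(\bR)\|\le\Gamma$. Put $z(\bR)=QF(\bR)$, and let $L_k$ be the set of light lines other than $j(k)$. By the definition of $Q$,
\[
\sum_{j\in L_k}p_{kj}\mu_jf_{jl}=\sqrt{q_{k\cdot}}\;z_{kl}(\bR)/\beta_k .
\]
The function $\varphi(w)=\exp\{-(\re w)^+-\mathrm i\operatorname{Im}w\}$ is bounded by $1$ and is $1$-Lipschitz on $\mathbb C$. For any $z\in\mathbb C^{m\times N}$, define
\[
\Psi(\bR,z)=J_0+\sum_jJ_j(R_j)+\re\sum_k\sum_{l=1}^N\beta_ka_l\,\varphi\Big(\frac{\sqrt{q_{k\cdot}}\,z_{kl}}{\beta_k}\Big)\prod_{j\notin L_k}(1-p_{kj}\mu_jf_{jl}).
\]
Each product contains at most one light line. So, when $z$ and the heavy contracts are fixed, $\Psi$ is a sum of functions of single light contracts. By the Cauchy--Schwarz inequality and (\ref{units}),
\begin{equation}\label{lip}
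|\Psi(\bR,z)-\Psi(\bR,z')|\le\alpha\|z-z'\| .
\end{equation}

We next compare $\Psi$ with $J$. If $|1-w_j|\le1$, then $\re w_j\ge0$ and $|e^{-w_j}-1+w_j|\le|w_j|^2/2$. Therefore
\[
\Big|\prod_j(1-w_j)-e^{-\sum_jw_j}\Big|\le\min\Big(2,\frac12\sum_j|w_j|^2\Big)\le\Big(\sum_j|w_j|^2\Big)^{1/2}.
\]
Apply this to $w_j=p_{kj}\mu_jf_{jl}$ for $j\in L_k$, and use the Cauchy--Schwarz inequality first in $l$ and then in $k$. This gives
\begin{align}
|J(\bR)-\Psi(\bR,z(\bR))|&\le\alpha\Gamma\sum_k\Big(\sum_{j\in L_k}q_{kj}^2\Big)^{1/2}\le\alpha\Gamma\Big(\sum_k\sum_{j\in L_k}\frac{q_{kj}^2}{q_{k\cdot}}\Big)^{1/2}\nonumber\\
&=\alpha\Gamma\Big(\sum_{j\text{ light}}q_{\cdot j}d_j\Big)^{1/2}\le2\omega .\label{poisson}
\end{align}

The matrices $Q\Pi F$ with $F\in\mathbb C^{n\times N}$ form a real vector space of dimension $2rN$. Let $\mathcal N$ be a $\Gamma\sqrt\theta$-net of its ball of radius $\Gamma$; if $r=0$, take $\mathcal N=\{0\}$. We have $\|Q\Pi F(\bR)\|\le\Gamma$ and $\|z(\bR)-Q\Pi F(\bR)\|\le\Gamma\sqrt\theta$. So every $z(\bR)$ lies within $2\Gamma\sqrt\theta=2\omega/\alpha$ of $\mathcal N$.

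\emph{Step 4: local search.} Let $\Lambda=\alpha^2/\omega$. For each choice of the heavy contracts and each $z\in\mathcal N$, consider
\[
\Phi(\bR)=\Psi(\bR,z)-\Lambda\|z(\bR)-z\|^2 .
\]
Start from any light contracts, and change one of them at a time as long as some such change raises $\Phi$ by more than $\omega/n$. Among the final vectors of all these searches, return the one with the largest $J$.

Since $\alpha s\le\Lambda s^2+\omega/4$, (\ref{lip}) and (\ref{poisson}) give $J\ge\Phi-3\omega$ in every search. Now consider the search that has the heavy contracts of $\bR^*$ and $\|z(\bR^*)-z\|\le2\omega/\alpha$. In this search,
\[
\Phi(\bR^*)\ge J(\bR^*)-2\omega-2\omega-4\omega .
\]
Let $\bR$ be its final vector. For a light line $j$, let $\bR^{(j)}$ be $\bR$ with $R_j$ replaced by $R_j^*$, and put $\Delta_j=z(\bR^{(j)})-z(\bR)$. Then
\[
z(\bR^*)-z(\bR)=\sum_j\Delta_j,\qquad\|\Delta_j\|^2\le4\Gamma^2q_{\cdot j}d_j\le8\Gamma^2\theta q_{\cdot j}.
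\]
Since $\Psi$ is additive over the light lines, expanding the square gives
\begin{align*}
\Phi(\bR^*)-\Phi(\bR)&=\sum_j\big(\Phi(\bR^{(j)})-\Phi(\bR)\big)+\Lambda\sum_j\|\Delta_j\|^2-\Lambda\Big\|\sum_j\Delta_j\Big\|^2\\
&\le\omega+8\omega .
\end{align*}
Thus $J(\bR)\ge J(\bR^*)-20\omega$. With (\ref{menu}), this is the required accuracy $23\omega$.

\emph{Step 5: cost.} A menu has at most $(13/\sqrt\theta)^{2N}$ members, and there are at most $(13/\sqrt\theta)^{2Nr(1+1/\theta)}$ searches. Put $L=2M(2+\eta_1)+2\alpha\Gamma$. Both $J_j$ and (\ref{oneline}) have the form $E\psi(R_j(U_j))$, with $\psi$ Lipschitz of constant at most $Lq_{\cdot j}/\mu_j$. So the relative tolerance $\chi=\omega/(nL)$ suffices in Step 2.

The oscillation of $\Phi$ is at most $L+8N\beta+9\Lambda\Gamma^2$. A search therefore makes a number of changes that is polynomial in $n,\rho,\eta_1,\Xi$. Each change needs one pass through the menus, and each evaluation of $\Phi$ or $J$ costs $O(nmN)$ operations. Since $N$ and $1/\theta$ are bounded by absolute powers of $\Xi$, the total has the form (\ref{cost}). $\square$

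\pf{Proof of Theorem \ref{upper} and Corollary \ref{poly}}
Use the units (\ref{units}) and the parameters (\ref{param}). By Lemma \ref{iteration} and Proposition \ref{test}, we obtain a $\zeta$-solution for $\bF$ within the cost (\ref{cost}). Put $v=u-6\rho^2h$. Lemma \ref{bounds}(a) and (b) give the bounds on the slopes and $v\le V^\pi$. Take $b=\eps/8$ in Lemma \ref{bounds}(c). We have
\[
a+b+\zeta+(1+1/b)\beta_ca\le\eps/2,\qquad 2h+6\rho\beta h+6\rho^2h\le12\rho^2h\le\eps/2 .
\]
Since $u'\ge1$, it follows that $V(x)+6\rho^2h\le u(x+\eps)$, which proves (\ref{sandwich}). Finally, $v(x)\ge V(x)-3\rho\eps$, and $V(x)\ge1/\rho$ by (\ref{trivial}). The corollary follows from Lemma \ref{rank}. $\square$

\medskip
The lower bounds need two lemmas. The first embeds a static problem in the dividend problem. A \emph{model portfolio} has $\delta=1$, loadings $1+\eta=1+\eta_1=\kappa$, a parameter $\lambda\in(0,1]$, and the following parts, where $K_0=\kappa/\lambda$.
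\begin{itemize}
\item Lines $1,\dots,\nu$ have constant claims of size $\sigma$.
\item Line $0$ has a claim $U_0$ that takes finitely many values in $[0,1]$, including $1$, each with probability at least $\varpi$. It has a private source $0$ of intensity $w_0/K_0$, where $w_0=2/(\lambda\varpi)$.
\item Line $*$ has constant claims of size $1/2$. It is hit only by a private source of intensity $\beta_*=2K_0/(\kappa-1)$.
\item The shared sources have intensities $w_k/K_0$, where $\sum_{k\in S}w_k\sum_{j=1}^\nu p_{kj}\le1$.
\end{itemize}
Both private sources hit their lines with probability one. Line $*$ supplies the profit that is lost at ruin, and line $0$ makes $1$ the best level of capital to hold.

For $y\in[0,\sigma]^\nu$, let $\bR[y]$ retain $y_j$ in line $j$ and leave lines $0$ and $*$ without reinsurance. Let $S_0=S\cup\{0\}$, and put
\[
H(x,\bR)=-x+\sum_{k\in S_0}w_k\big(\lambda EZ_k^{\bR}-P(Z_k^{\bR}>x)\big),\qquad\cH(y)=1+K_0+H(1,\bR[y]).
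\]

\begin{lemma}\label{embed}
Let $B\ge1/\lambda+\sum_{k\in S_0}w_k(1+EY_k)$ and $\kappa\ge2B$. For every $y$ and every nonempty $\cG$,
\begin{align}
V_{\{\bR[y]\}}(1)&\ge\cH(y)-19B^3/\kappa,\label{emblow}\\
V_\cG(1)&\le\sup_{\bR\in\cG,\ s\ge0}\cH\big(((R_j(\sigma)-s)^+)_{j=1}^\nu\big)+B^2/\kappa .\label{embup}
\end{align}
\end{lemma}

\pf{Proof}
We first show that for each $x\ge0$ and each $\bR$ there is an $s\ge0$ such that
\begin{equation}\label{pin}
H(x,\bR)\le H(1,\bR'),\qquad\text{where }\bR'=\bR[((R_j(\sigma)-s)^+)_j].
\end{equation}
Let $\Delta$ be the largest value of $U_0-R_0(U_0)$, and take $s=\Delta+(x-1)^+$. For $k\in S$,
\[
Z_k^{\bR'}\le I_{k0}U_0+\Big(\sum_{j=1}^\nu I_{kj}R_j(\sigma)-s\Big)^+\le\max(1,Z_k^{\bR}+\Delta-s).
\]
So $Z_k^{\bR}\le x$ implies $Z_k^{\bR'}\le1$. Hence, in passing from $(x,\bR)$ to $(1,\bR')$, the terms of $H$ with $k\in S$ fall by at most $s$ in total. Since $R_0(1)\ge1-\Delta$, the term $k=0$ rises by at least
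\[
w_0\varpi\big(\lambda\Delta+1\{\Delta<1-x\}\big)\ge2\Delta+2\cdot1\{\Delta<1-x\}.
\]
The total change of $H$ is thus at least $\Delta-(1-x)^++2\cdot1\{\Delta<1-x\}\ge0$. This proves (\ref{pin}).

Note that $H\le B$ everywhere, and $H\ge-B$ for $x\le1$. Let $c\ge-B$ and $K=K_0+c$, so that $K\ge1$. Take $W(x)=x+K$ for $x\ge0$. We have $p_{\bR}=\kappa\sum_k\beta_kEZ_k$ and $W(x)-W(x-z)=\min(z,x)+K1\{z>x\}$. With $y_*=R_*(1/2)$, this gives
\begin{align*}
\cL_{\bR}(W)(x)={}&H(x,\bR)-c+\Big[\beta_*\big(\kappa y_*-\min(y_*,x)-K1\{y_*>x\}\big)-K_0\Big]\\
&-\frac1{K_0}\sum_{k\in S_0}w_k\big(E\min(Z_k,x)+cP(Z_k>x)\big).
\end{align*}
The square bracket is at most $\beta_*(\kappa-1)/2-K_0=0$, and the second line is at most $B^2/\kappa$. Choose $c=\sup_{x\ge0,\bR\in\cG}H(x,\bR)+B^2/\kappa$. Lemma \ref{verif}(a) and (\ref{pin}) then give (\ref{embup}).

For (\ref{emblow}), take $\bR=\bR[y]$ and $c=H(1,\bR)$, and use a dividend barrier at $1$. Since $2\le\beta_*\le4B$ and $K\le2\kappa B$, for $0\le x\le1$ we have
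\begin{equation}\label{res}
\cL_{\bR}(W)(x)\ge-B^2/\kappa-2B\,1\{x<1\}-8B^2\kappa\,1\{x<1/2\}.
\end{equation}
Until ruin, $1-X_t$ is the process of claims minus premiums, reflected at zero. At each time this reflected process is stochastically smaller than the all-time maximum of the unreflected one.

By the Pollaczek--Khinchine formula (Asmussen and Albrecher 2010, Chapter IV), that maximum is a sum of a geometric number of independent ladder heights. There are at least $l$ of them with probability $\kappa^{-l}$, and their density is proportional to $\sum_k\beta_kP(Z_k>\cdot)$. Source $*$ contributes nothing to this density above $1/2$. So a ladder height exceeds $1/2$ with probability at most $(B/K_0)/(\beta_*/2)\le B/\kappa$. It follows that
\[
P(X_t<1,\ t<\tau)\le1/\kappa,\qquad P(X_t<1/2,\ t<\tau)\le(1+B)/\kappa^2\le2B/\kappa^2 .
\]
By (\ref{res}) and Lemma \ref{verif}(b), the value of this strategy at $1$ is at least $\cH(y)-(B^2+2B+16B^3)/\kappa$. $\square$

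\medskip
The second lemma lets us pass from constant to exponential claims.

\begin{lemma}\label{stable}
Consider two portfolios with the same $\delta,\eta,\eta_1,m,\beta_k$ and $EY_k$, and mark the second by a prime. Let $\cG\ni\id$ and $\cG'$ be sets of contract vectors for them. Suppose that for each $\bR'\in\cG'$ there is an $\bR\in\cG$ such that, for every $k$, the retained losses can be coupled with $E|Z_k-Z_k'|\le\chi$. Then, for every integer $M\ge1$,
\[
V'_{\cG'}\le V_\cG+\frac{12\rho^2p}{\delta M}+2M\rho(2+\eta_1)\chi .
\]
\end{lemma}

\pf{Proof}
Use the units (\ref{units}). Lemma \ref{iteration} provides a $\zeta$-solution $u$ for $\cG$ with $a=0$. All slopes of $u$ are at most $2M$. Hence $u$ satisfies (S3) for $\cG'$, with $\zeta$ replaced by $\zeta'=\zeta+2M\beta(2+\eta_1)\chi$.

The proof of Lemma \ref{bounds}(c) uses only (S3) and the bounds on $u$ and $u'$. Letting $b\to0$ there gives $V'_{\cG'}\le u+\zeta'+6\rho^2h$. By Lemma \ref{bounds}(b), $u\le V_\cG+6\rho^2h$. Let $\zeta\to0$. $\square$

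\pf{Proof of Theorem \ref{hard}}
Let $\ind(G)$ be the largest size of an independent set in a graph $G$. We use the following known result (Papadimitriou and Yannakakis 1991; Arora et al.\ 1998; Alon et al.\ 1995). For every $A>1$ there is a $d$ such that, given $t$ and a graph $G$ with $\nu$ vertices and maximum degree at most $d$, it is NP-hard to distinguish $\ind(G)\ge t$ from $\ind(G)<t/A$. The reductions from gap 3-SAT have linear size, so under Gap-ETH this cannot be done in time $2^{o(\nu)}$. We take $A=3/\gamma$. Recall also that $\ind(G)\ge\nu/(d+1)$.

\emph{Constant claims.} We express $\ind(G)$ as coverage minus cost, a device used for profit maximization by Feige et al.\ (2013). Form the model portfolio with $\sigma=U_0=\varpi=1$ and $\lambda=1-1/(2d)$. Each edge $ij$ gives a source that hits exactly the lines $i$ and $j$, with weight $w=1/(2d\nu)$. Each vertex $j$ gives a source that hits exactly the lines $0$ and $j$, with weight $w=(2d-\deg j)/(2d\nu)$. The condition on the weights holds with equality, and we may take $B=13$.

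Let $b_j=1-y_j$ be the ceded amounts, and let $\cH_0=\cH(1,\dots,1)$. Then
\[
2d\nu\big(\cH(y)-\cH_0\big)=\sum_j(2d-\deg j)1\{b_j=1\}+\sum_{\text{edges }ij}1\{b_i+b_j\ge1\}-(2d-1)\sum_jb_j .
\]
Let $T=\{j:b_j=1\}$, and let $e(T)$ be the number of edges inside $T$. Exactly $\sum_{j\in T}\deg j-e(T)$ edges meet $T$. The other edges contribute at most $d\sum_{j\notin T}b_j$, because $1\{b_i+b_j\ge1\}\le b_i+b_j$. Therefore
\begin{equation}\label{graph}
2d\nu\big(\cH(y)-\cH_0\big)\le|T|-e(T).
\end{equation}
Deleting one end of each edge inside $T$ leaves an independent set of size at least $|T|-e(T)$. Equality holds in (\ref{graph}) when $b$ is the indicator of an independent set. Hence $\sup\cH=\cH_0+\ind(G)/(2d\nu)$.

Put $\chi_0=\gamma/(16d(d+1))$, and fix an integer $\kappa\ge19B^3/\chi_0$.

\emph{Exponential claims.} Replace each of the lines $0,\dots,\nu$ by a group of $2g$ lines, and line $*$ by a group of $g$ lines. All new lines have exponential claims of mean $1/(2g)$. A source that hit a line now hits its whole group. We mark this portfolio by a prime.

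Under any contracts, the total retained in a group has variance at most $2g\cdot2(2g)^{-2}=1/g$. Associate with $\bR'$ a vector $\bR$ whose constant retentions approximate the means of these totals within $g^{-1/2}$. A source hits at most two groups, so $E|Z_k-Z_k'|\le4g^{-1/2}$. Conversely, each $\bR[y]$ with $y\in\{0,1\}^\nu$ is matched in this way by ceding or retaining whole groups. Every standard family allows this.

The numbers $\rho$, $p$ and $\eta_1$ are bounded in terms of $\gamma$ alone. We can therefore choose first $M$ and then $g$, depending only on $\gamma$, so that the error in Lemma \ref{stable} is at most $\chi_0$. The new portfolio has $n=O(\nu)$ lines and belongs to the class in the theorem. Lemmas \ref{embed} and \ref{stable}, the latter used in both directions, give
\begin{equation}\label{values}
V_0'(1)\ge\cH_0-2\chi_0,\qquad\Big|V'(1)-\cH_0-\frac{\ind(G)}{2d\nu}\Big|\le2\chi_0 .
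\end{equation}

(a) By (\ref{trivial}), for large $C$ a relative error $1/C$ determines $V'(1)$ within $2\chi_0$. By (\ref{values}), it then determines $\ind(G)$ within $8d\nu\chi_0\le\ind(G)/2$. This separates the two cases, since $A\ge3$.

(b) Let $\cG'$ be as required. Let $\cG$ consist of the associated vectors and $\id$. For each $\bR\in\cG$, the sets $T=\{j:R_j(1)\le s\}$ with $s\ge0$ number at most $\nu+1$. Extract an independent set from each of them as above, and let $\iota$ be the largest size found. By (\ref{embup}), (\ref{graph}) and Lemma \ref{stable},
\[
V'_{\cG'}(1)\le\cH_0+\frac{\iota}{2d\nu}+2\chi_0 .
\]
On the other hand, $V'_{\cG'}(1)\ge\gamma V'(1)+(1-\gamma)V_0'(1)$. With (\ref{values}), this gives
\[
\iota\ge\gamma\ind(G)-8d\nu\chi_0\ge\gamma\ind(G)/2 ,
\]
which again separates the two cases. Since $n=O(\nu)$, the statement under Gap-ETH follows too. $\square$

\pf{Proof of Theorem \ref{single}}
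It is NP-hard to decide whether a graph on the vertices $1,\dots,t$ has a clique of a given size $\nu$, where $3\le\nu\le t$. Put
\[
a_v=7t^3+v+2tv^2\in(7t^3,10t^3],\qquad N=10\nu t^3 .
\]
The sum $a_v+a_{v'}$ determines $v+v'$, by reduction modulo $2t$, and then $v^2+v'^2$. So it determines the unordered pair $v,v'$, also when $v=v'$.

For an integer $s\ge0$, set $\phi(s)=0$ if $s$ is some $a_v$, or $s=a_v+a_{v'}$ for an edge $vv'$, or $s>21t^3$. Set $\phi(s)=1/2$ otherwise. Define $U_0$ on $\{0,1/N,\dots,1\}$ by
\[
P(U_0>1-s/N)=\frac{s+\phi(s)-1/2}{N},\qquad s=0,\dots,N .
\]
Since $\phi(0)=1/2$ and $\phi(N)=0$, this is a distribution, and each value has probability at least $\varpi=1/(2N)$.

Form the model portfolio with $\lambda=1$, $\sigma=1/\nu$ and one shared source of weight $1$. This source hits line $0$ with probability $1$, and each of the lines $1,\dots,\nu$ with probability $1/\nu$. Let $I_j$ be the indicators of these hits. We may take $B=9N$, and $\beta_c\le1/\kappa$. With
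\[
\Sigma=N\sum_{j=1}^\nu I_jy_j\in[0,N],\qquad\psi(s)=\lceil s\rceil-s+\phi(\lceil s\rceil)\ge0,
\]
the definition of $U_0$ gives
\[
\cH(y)=\bar\cH-\frac1NE\Big[\psi(\Sigma);\ \sum_jI_j\ge1\Big],
\]
where $\bar\cH$ is an explicit rational number that does not depend on $y$.

If $v_1,\dots,v_\nu$ is a clique, take $Ny_j=a_{v_j}$. Then $\psi(\Sigma)=0$ whenever one of these lines is hit, so $\sup\cH=\bar\cH$.

Suppose that there is no such clique. We claim that, for every $y$, some pattern of one or two hits has $\psi(\Sigma)\ge1/2$. If no single hit does, then $Ny_j\in(a_{v_j}-1/2,a_{v_j}]$ for some vertices $v_j$. Some pair $v_i,v_j$ with $i\ne j$ is not an edge. For this pair, $\lceil Ny_i+Ny_j\rceil=a_{v_i}+a_{v_j}$, and $\phi$ equals $1/2$ there. This proves the claim. Each such pattern has probability at least $1/(3\nu^2)$, so $\sup\cH\le\bar\cH-1/(6\nu^2N)$.

Take $\kappa=570B^3\nu^2N$. Each standard family allows every retention in $[0,\sigma]$. So Lemma \ref{embed} gives $|V(1)-\sup\cH|\le1/(30\nu^2N)$. The numbers $\rho$, $\eta_1$ and $V(1)$ are bounded by a polynomial in $t$. An inverse polynomial relative error in $V(1)$ therefore decides whether the clique exists. $\square$

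\begin{thebibliography}{99}
\small
\bibitem{} Alon, N., Feige, U., Wigderson, A. and Zuckerman, D. (1995). Derandomized graph products. \emph{Computational Complexity} 5, 60--75.
\bibitem{} Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. \emph{Journal of the ACM} 62(5).
\bibitem{} Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45, 501--555.
\bibitem{} Asmussen, S. and Albrecher, H. (2010). \emph{Ruin Probabilities}, 2nd edn. World Scientific.
\bibitem{} Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Mathematical Finance} 15, 261--308.
\bibitem{} Azcue, P. and Muler, N. (2014). \emph{Stochastic Optimization in Insurance: A Dynamic Programming Approach}. Springer.
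\bibitem{} Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. \emph{Proceedings of FOCS 2011}.
\bibitem{} Boonen, T. J., Dela Vega, E. J. C. and Garces, L. P. D. M. (2026). Optimal dividend, reinsurance, and capital injection for collaborating business lines under model uncertainty. arXiv:2603.25350.
\bibitem{} Chen, M., Yuen, K. C. and Wang, W. (2020). Optimal reinsurance and dividends with transaction costs and taxes under thinning structure. arXiv:2007.00233.
\bibitem{} De Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Transactions of the XVth International Congress of Actuaries} 2, 433--443.
\bibitem{} Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128.
\bibitem{} Feige, U., Immorlica, N., Mirrokni, V. and Nazerzadeh, H. (2013). PASS approximation: a framework for analyzing and designing heuristics. \emph{Algorithmica} 66.
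\bibitem{} Gerber, H. U. (1969). Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. \emph{Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker} 69.
\bibitem{} Guerra, M. and de Moura, A. B. (2020). Reinsurance of multiple risks with generic dependence structures. arXiv:2009.12274.
\bibitem{} Halman, N. and Nannicini, G. (2018). Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. arXiv:1811.11680.
\bibitem{} Kolla, A. (2011). Spectral algorithms for unique games. \emph{Computational Complexity} 20, 177--206.
\bibitem{} Krylov, N. V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probability Theory and Related Fields} 117, 1--16.
\bibitem{} Kushner, H. J. and Dupuis, P. (2001). \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd edn. Springer.
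\bibitem{} Li, J. and Deshpande, A. (2011). Maximizing expected utility for stochastic combinatorial optimization problems. \emph{Proceedings of FOCS 2011}; arXiv:1012.3189.
\bibitem{} Li, J. and Yuan, W. (2013). Stochastic combinatorial optimization via Poisson approximation. \emph{Proceedings of STOC 2013}; arXiv:1211.1149.
\bibitem{} Manurangsi, P. and Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. \emph{Proceedings of ICALP 2017}.
\bibitem{} Masoumifard, K. and Zokaei, M. (2020). Stochastic optimization of the dividend strategy with reinsurance in correlated multiple insurance lines of business. arXiv:2002.03295.
\bibitem{} Pal, R., Lu, T., Liu, P. and Yin, X. (2021). Cyber (re-)insurance policy writing is NP-hard in IoT societies. \emph{Proceedings of the 2021 Winter Simulation Conference}.
\bibitem{} Papadimitriou, C. H. and Tsitsiklis, J. N. (1986). Intractable problems in control theory. \emph{SIAM Journal on Control and Optimization} 24, 639--654.
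\bibitem{} Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences} 43, 425--440.
\bibitem{} Wang, G. and Yuen, K. C. (2005). On a correlated aggregate claims model with thinning-dependence structure. \emph{Insurance: Mathematics and Economics} 36, 456--468.
\bibitem{} Yuen, K. C. and Wang, G. (2002). Comparing two models with dependent classes of business. \emph{Actuarial Research Clearing House}, Society of Actuaries.
\end{thebibliography}
\end{document}
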